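\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Y}{\mathcal{Y}}

\title{A necessary and sufficient condition for posterior propriety in the Student-$t$ linear regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Student-$t$ regression is often analysed under improper priors, and the posterior distribution may then fail to exist. For a univariate response, \cite{vs2013} found an interval of degrees of freedom that the prior must avoid. This article replaces their necessary condition by a necessary and sufficient one. It holds for responses of any dimension, any power of the determinant as prior for the scale matrix, any proper or improper prior for the degrees of freedom, and every sample. Under a regularity assumption, it also allows any subset of the responses to be rounded. The condition comes from matching upper and lower bounds for the integrated likelihood of the degrees of freedom. In particular, truncating the Jeffreys-rule prior at the bound of Vallejos and Steel still leaves the posterior improper.

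\medskip
\noindent\textit{Keywords}: Multivariate Student-$t$ regression; Improper prior; Tied observations; Set observations
\end{abstract}

\section{Introduction} \label{secIntro}

A few outliers can dominate a regression fitted with normal errors, and Student-$t$ errors are a standard protection against this \citep{lange1989}. When the degrees of freedom $\nu$ are unknown, a default Bayesian analysis usually takes a prior of the form $(\sigma^2)^{-a}\pi(\nu)$, flat in the regression coefficients. The two Jeffreys priors of \cite{fonseca2008} are of this form. For $n$ observations and $p$ covariates, \cite{vs2013} proved that the posterior can be proper only if the prior gives no mass to $0<\nu\le(2a-2)/(n-p)$. This excludes the Jeffreys-rule prior \citep[see also][]{fonseca2014}. Propriety under reference priors for the univariate model was later studied by \cite{wang2016} and \cite{he2021}, and \cite{gagnon2023} give a sufficient condition for fixed integer $\nu$.

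For a $d$-variate response the corresponding prior for the scale matrix is $\det(\Sigma)^{-a}$. The closest earlier work is \cite{fs1999}, which treats the single exponent $a=(d+1)/2$ with a proper prior for $\nu$. They prove propriety for almost every sample and show that ties can destroy it. For tied samples they find the threshold that $\nu$ must exceed, together with an integrability condition at the threshold. They also propose recording rounded responses as sets, and prove propriety for such data. For general $a$ and fixed $\nu$, \cite{hobert2018} obtain the sufficient condition $\nu>n-p+2a-d+1$ from a drift analysis of a Markov chain. This bound grows with $n$, whereas the necessary bound of \cite{vs2013} tends to zero.

The present note closes the gap. The integrated likelihood of $\nu$ is determined up to constant factors on all of $(0,\infty)$, which decides propriety for every prior on $\nu$ at once. For exactly recorded responses the answer covers all $d$, all $a$ and all samples. The same formula covers any mixture of exact and rounded responses, provided that the rounding sets are regular in a sense defined below.

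Section \ref{secModel} sets out the model, the priors and the two kinds of observation. The main theorem, its proof and its consequences are in Section \ref{secPropriety}, and Section \ref{secConclusion} discusses their scope.

\section{Bayesian multivariate Student-$t$ linear regression model} \label{secModel}

Consider responses $Y_i\in\R^d$ with
\begin{equation} \label{eqModel}
Y_i=\beta'x_i+\Sigma^{1/2}\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $x_i\in\R^p$ is known, $\beta$ is a $p\times d$ matrix and $\Sigma$ is positive definite. The errors are independent with density
\begin{equation} \label{eqDensity}
f_\nu(\epsilon)=\frac{\Gamma((\nu+d)/2)}{\Gamma(\nu/2)(\nu\pi)^{d/2}}\left(1+\frac{\|\epsilon\|^2}{\nu}\right)^{-(\nu+d)/2}.
\end{equation}
Write $X=(x_1,\ldots,x_n)'$. The prior is
\begin{equation} \label{eqPrior}
\det(\Sigma)^{-a}\,d\beta\,d\Sigma\,P(d\nu),
\end{equation}
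where $a\in\R$ and $P$ is a non-zero $\sigma$-finite measure on $(0,\infty)$. A point mass corresponds to known $\nu$. Put
\[
\delta=2a-d-1,\qquad N=n-p+\delta .
\]
The Fisher information is block diagonal in $\beta$ and $(\Sigma,\nu)$, and its first block is $\frac{\nu+d}{\nu+d+2}\,\Sigma^{-1}\otimes X'X$ \citep{lange1989}. By equivariance, the determinant of the second block is $\det(\Sigma)^{-d-1}$ times a function of $\nu$. Hence $\delta=0$ for the independence Jeffreys prior and $\delta=p$ for the Jeffreys-rule prior. In both cases $P$ has a positive continuous density. A flat prior on $(\beta,\Sigma)$ has $\delta=-d-1$.

Let $R\subseteq\{1,\ldots,n\}$ index the rounded responses. For $i\in R$ it is only known that $Y_i$ lies in a given non-empty bounded open set $S_i\subset\R^d$. The other responses are recorded exactly. Let $\Y$ be the set of $n\times d$ response matrices $y$ compatible with the record, and let $dy$ be Lebesgue measure in the rows indexed by $R$. If $R=\emptyset$, then $\Y$ is a single matrix and $dy$ is a unit mass. With $f(y\mid\beta,\Sigma,\nu)$ the sampling density under (\ref{eqModel}), the integrated likelihood of $\nu$ is
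\begin{equation} \label{eqL}
L(\nu)=\int_{\Y}\int\!\!\int f(y\mid\beta,\Sigma,\nu)\det(\Sigma)^{-a}\,d\beta\,d\Sigma\,dy .
\end{equation}
The posterior is proper if and only if $\int L\,dP<\infty$. The setting of \cite{vs2013} is $d=1$ and $R=\emptyset$.

\section{Posterior propriety} \label{secPropriety}

For a matrix $M$ with $n$ rows and $I\subseteq\{1,\ldots,n\}$, let $M_I$ consist of the rows in $I$ and $M_{-I}$ of the remaining rows. An empty matrix has rank zero. Define
\[
Z=(X:y),\qquad H=(X:y:E),
\]
where $E$ consists of the columns of the $n\times n$ identity matrix indexed by $R$. The column space of $H$ does not depend on the rows of $y$ in $R$. Call the list of the numbers $\rank Z_{-I}$, over all $I$, the \emph{rank pattern} of $y$. Two assumptions are used.

\begin{itemize}
\item[(A1)] $N>d-1$, and $\rank Z=p+d$ for every $y$ in the closure $\overline{\Y}$.
\item[(A2)] Every rank pattern that occurs in $\overline{\Y}$ also occurs in $\Y$.
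\end{itemize}

For exact data these assumptions lose nothing. Indeed, (A2) is then vacuous, and $L\equiv\infty$ if (A1) fails, because the normal or the inverse Wishart integral in Step 1 below diverges \citep[see also][]{hobert2018}. If the $S_i$ are cubes of half-width $w$ around the recorded values, (A2) holds for all but finitely many $w$. It can fail only when $w$ equals the distance, in the maximum norm, from the recorded matrix to the set of matrices with the same exact rows and one of the finitely many rank patterns.

The criterion depends on what happens when a set $I$ of observations is discarded. Let
\begin{gather*}
u(I)=p-\rank X_{-I},\qquad r_y(I)=d+\rank X_{-I}-\rank Z_{-I},\\
g_y(I)=\rank H_{-I}-\rank Z_{-I}.
\end{gather*}
Thus $r_y(I)\in\{0,\ldots,d\}$ is the number of independent linear combinations of the responses that the covariates fit exactly outside $I$. The term $g_y(I)$ accounts for rounding and vanishes if $R=\emptyset$. For non-empty $I$ define
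\begin{equation} \label{eqTheta}
\theta_y(I)=\frac{d\,u(I)+r_y(I)\{N-g_y(I)\}}{|I|}-d,\qquad
\nu_0=\max\Big\{0,\ \max_{y\in\Y,\ I\ne\emptyset}\theta_y(I)\Big\}.
\end{equation}
Finally, let $q$ be the largest length of a chain of non-empty sets $J_1\subsetneq\cdots\subsetneq J_q$ with $\theta_y(J_1)=\cdots=\theta_y(J_q)=\nu_0$ for one and the same $y\in\Y$. Set $q=0$ if there is no such set.

\begin{theorem} \label{thmMain}
Consider the model (\ref{eqModel}) with the prior (\ref{eqPrior}), and assume (A1) and (A2). Then $L(\nu)=\infty$ for $0<\nu\le\nu_0$, and there are constants $0<c_1\le c_2<\infty$ such that
\begin{equation} \label{eqMain}
c_1\,\phi(\nu)\le L(\nu)\le c_2\,\phi(\nu)\quad\text{for all }\nu>\nu_0,\qquad\text{where}\quad
\phi(\nu)=\frac{\min(\nu,1)^{\,n+d\delta/2}}{\min(\nu-\nu_0,1)^{\,q}} .
\end{equation}
Consequently, the posterior is proper if and only if
\begin{equation} \label{eqCriterion}
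P((0,\nu_0])=0\qquad\text{and}\qquad\int_{(\nu_0,\infty)}\phi(\nu)\,P(d\nu)<\infty .
\end{equation}
\end{theorem}

The proof orders the latent mixing variables and replaces determinants by their dominant monomials, as in \cite{fs1999,fs2000} and \cite{vs2013}. The same device is known for Feynman integrals as the decomposition into Hepp sectors. The ratio coordinates and the sum over chains in Step 4 are taken from that subject \citep{hepp1966,panzer2019}.

\begin{proof}
Below, $\lesssim$ and $\gtrsim$ denote inequalities up to a positive constant factor that does not depend on $\nu$ or on the variables of integration, and $\asymp$ means that both hold. For symmetric matrices they refer to the positive semidefinite order. All integrands are non-negative, so the order of integration is immaterial.

\medskip
\noindent\emph{Step 1: the mixing variables.}
Given independent Gamma variables $\lambda_1,\ldots,\lambda_n$ with shape and rate $\nu/2$, take $\epsilon_i$ normal with mean zero and covariance $\lambda_i^{-1}\Id$. This gives (\ref{eqDensity}). Let $D=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$ and
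\[
Q=y'Dy-y'DX(X'DX)^{-1}X'Dy,\qquad\text{so that}\qquad \det Q=\frac{\det(Z'DZ)}{\det(X'DX)} .
\]
The normal integral over $\beta$ leaves a constant times
\[
\det(D)^{d/2}\det(X'DX)^{-d/2}\det(\Sigma)^{-(N+d+1)/2}\exp\{-\mathrm{tr}(\Sigma^{-1}Q)/2\}.
\]
By (A1) this is an integrable inverse Wishart kernel in $\Sigma$. Hence $L(\nu)$ is a fixed positive multiple of the expectation of $F_{\Y}(\lambda)$, where
\begin{equation} \label{eqF}
F_U(\lambda)=\det(D)^{d/2}\det(X'DX)^{-d/2}\int_U\det(Q)^{-N/2}\,dy .
\end{equation}
Split the expectation according to the $n!$ orderings of the $\lambda_i$. Fix one ordering and label the observations so that $\lambda_1\le\cdots\le\lambda_n$. Put $I_k=\{1,\ldots,k\}$ and
\[
t_k=\lambda_k/\lambda_{k+1}\in(0,1]\quad(k<n),\qquad t_n=\lambda_n,\qquad\text{so that}\qquad\lambda_i=\prod_{k\ge i}t_k .
\]

\medskip
\noindent\emph{Step 2: the determinants near a given sample.}
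Fix $y^0\in\overline{\Y}$, and write $Z^0=(X:y^0)$ and $h=\rank H-p$. Call the position of the last non-zero entry of a non-zero vector its \emph{pivot}. For a matrix $M$ with $n$ rows, let $\mathcal P(M)$ be the set of pivots of vectors in its column space. The vectors in that space which vanish outside $I_k$ form a subspace of dimension $\rank M-\rank M_{-I_k}$. From $k-1$ to $k$, this dimension increases by one if $k\in\mathcal P(M)$ and is otherwise unchanged. Therefore $|\mathcal P(M)|=\rank M$ and $|\mathcal P(M)\setminus I_k|=\rank M_{-I_k}$.

The column spaces of $X$, $Z^0$ and $H$ are nested, and so are their pivot sets. Hence
\[
A=\mathcal P(X),\qquad B=\mathcal P(Z^0)\setminus\mathcal P(X),\qquad C=\mathcal P(H)\setminus\mathcal P(Z^0)
\]
are disjoint sets of sizes $p$, $d$ and $h-d$, and
\begin{equation} \label{eqCounts}
|A\cap I_k|=u(I_k),\qquad |B\cap I_k|=r_{y^0}(I_k),\qquad |C\setminus I_k|=g_{y^0}(I_k).
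\end{equation}
For each $i$ choose a vector $v_i\in\R^n$ with pivot $i$. Take it in the column space of $X$ if $i\in A$, of $Z^0$ if $i\in B$, and of $H$ if $i\in C$. The vectors indexed by $A$, $A\cup B$ and $A\cup B\cup C$ are then bases of these three spaces, and $V=(v_1,\ldots,v_n)$ is invertible and upper triangular. The $(i,l)$ entry of $D^{1/2}VD^{-1/2}$ is $V_{il}(\lambda_i/\lambda_l)^{1/2}$, which is bounded because it vanishes unless $i\le l$. The same holds for $D^{1/2}V^{-1}D^{-1/2}$. It follows that
\begin{equation} \label{eqVDV}
V'DV\asymp D .
\end{equation}

Let $\tilde X=V^{-1}X$ and $\tilde y=V^{-1}y$, where $y$ agrees with $y^0$ in the rows outside $R$. The rows of $\tilde X$ outside $A$ vanish and $\tilde X_A$ is invertible. The rows of $\tilde y$ outside $A\cup B\cup C$ vanish. At $y=y^0$, moreover, $\tilde y_C=0$ and $\tilde y_B$ is invertible. For $y$ near $y^0$ we can thus define the $(h-d)\times d$ matrices $T$ and $W$ by
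\[
T=\tilde y_C\,\tilde y_B^{-1},\qquad W_{il}=(\lambda_i/\lambda_l)^{1/2}\,T_{il}\quad(i\in C,\ l\in B).
\]
Subtracting $\tilde X\tilde X_A^{-1}\tilde y_A$ from $\tilde y$ removes its rows in $A$ and leaves the Gram determinant of $\tilde Z=(\tilde X:\tilde y)$ unchanged. This gives
\[
\det(\tilde Z'D\tilde Z)=\det(\tilde X_A)^2\det(\tilde y_B)^2\det(\Id+W'W)\prod_{i\in A\cup B}\lambda_i .
\]
By (\ref{eqVDV}), uniformly for $y$ in a small neighbourhood of $y^0$,
\begin{equation} \label{eqDets}
\det(X'DX)\asymp\prod_{i\in A}\lambda_i,\qquad \det Q\asymp\det(\Id+W'W)\prod_{l\in B}\lambda_l .
\end{equation}
If $C=\emptyset$, as happens for exact data, the factor $\det(\Id+W'W)$ is one.

\medskip
\noindent\emph{Step 3: integration over the rounded responses.}
We claim that $y^0$ has arbitrarily small open neighbourhoods $U$, in the space of the rows indexed by $R$, such that
\begin{equation} \label{eqLocal}
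F_U(\lambda)\gtrsim\prod_{k=1}^n t_k^{-k\theta_{y^0}(I_k)/2},\qquad\text{with $\asymp$ in place of $\gtrsim$ if } N>h-1 .
\end{equation}

Suppose first that $C\ne\emptyset$. Since $\tilde y_C=0$ at $y^0$, the derivative of $y_R\mapsto T$ at that point is
\[
\Delta\mapsto(V^{-1}E)_C\,\Delta\,\tilde y_B^{-1}.
\]
It is onto, because $(V^{-1}(Z^0:E))_C$ has full row rank while $(V^{-1}Z^0)_C=0$. So $T$ can be completed to smooth local coordinates centred at $y^0$. Let $U$ be a cube of small half-width $\varepsilon$ in these coordinates. The Jacobian is bounded away from zero and infinity on $U$, and therefore
\begin{equation} \label{eqChart}
\int_U\det(\Id+W'W)^{-N/2}\,dy\asymp\int_{\max|T_{il}|<\varepsilon}\det(\Id+W'W)^{-N/2}\,dT .
\end{equation}

A bounded change in $W$ alters $\det(\Id+W'W)$ by at most a bounded factor, since
\[
\|v\|^2+\|(W+\Delta)v\|^2\le2(1+\|\Delta\|^2)(\|v\|^2+\|Wv\|^2)\qquad(v\in\R^d).
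\]
The entries $W_{il}$ with $i<l$ are bounded by $\varepsilon$, so they may be replaced by zero. Call the resulting matrix $W^+$. For $i>l$, change variables from $T_{il}$ to $W_{il}$. Then (\ref{eqChart}) is of the order of
\begin{equation} \label{eqBox}
\prod_{l\in B,\ i\in C,\ l<i}\Big(\frac{\lambda_l}{\lambda_i}\Big)^{1/2}\int_{\mathcal B}\det\{\Id+(W^+)'W^+\}^{-N/2}\,dW^+,
\end{equation}
where $\mathcal B=\{|W_{il}|<\varepsilon(\lambda_i/\lambda_l)^{1/2}\text{ for all }i>l\}$. The box $\mathcal B$ contains a fixed cube, so the integral in (\ref{eqBox}) is bounded away from zero. Letting the suppressed entries range over $[0,1]$ shows that it is at most a constant times
\[
\int_{\R^{(h-d)\times d}}\det(\Id+W'W)^{-N/2}\,dW .
\]
This is finite if $N>h-1$. To see it, integrate out the $h-d$ rows of $W$ one at a time, using
\[
\int_{\R^d}\det(G+ww')^{-m/2}\,dw=\det(G)^{-(m-1)/2}\int_{\R^d}(1+\|w\|^2)^{-m/2}\,dw
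\]
for positive definite $G$. The exponents that occur are $m=N,N-1,\ldots,N-h+d+1$, and all exceed $d$.

Combining (\ref{eqF}), (\ref{eqDets}) and (\ref{eqBox}) gives
\[
F_U(\lambda)\gtrsim\prod_{i=1}^n\lambda_i^{d/2}\prod_{i\in A}\lambda_i^{-d/2}\prod_{l\in B}\lambda_l^{-N/2}\prod_{l\in B,\ i\in C,\ l<i}\Big(\frac{\lambda_l}{\lambda_i}\Big)^{1/2},
\]
with $\asymp$ if $N>h-1$. If $C=\emptyset$, this follows from (\ref{eqDets}) alone. The exponent of $t_k$ on the right is
\[
\tfrac12\big\{dk-d\,|A\cap I_k|-N\,|B\cap I_k|+|B\cap I_k|\,|C\setminus I_k|\big\},
\]
which equals $-k\theta_{y^0}(I_k)/2$ by (\ref{eqCounts}). This proves (\ref{eqLocal}).

\medskip
\noindent\emph{Step 4: bounded $\nu$, when $N>h-1$.}
The function $\theta_y$ depends on $y$ only through its rank pattern. Let $\Y_0\subset\Y$ be a finite set containing one matrix for each pattern that occurs in $\Y$. For $y^0\in\Y_0$ we may take $U\subset\Y$ in (\ref{eqLocal}), which bounds $F_{\Y}$ from below. Covering the compact set $\overline{\Y}$ by finitely many neighbourhoods $U$ bounds it from above, and by (A2) no further patterns appear. Thus
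\begin{equation} \label{eqGlobal}
F_{\Y}(\lambda)\asymp\sum_{y\in\Y_0}\prod_{k=1}^n t_k^{-k\theta_y(I_k)/2}.
\end{equation}
In the coordinates $t$, the distribution of $\lambda$ on the chosen ordering is
\[
\frac{(\nu/2)^{n\nu/2}}{\Gamma(\nu/2)^n}\,e^{-\nu\tau t_n/2}\prod_{k=1}^n t_k^{k\nu/2-1}\,dt_k,
\]
where $\tau=\sum_i\lambda_i/\lambda_n\in[1,n]$ does not involve $t_n$. The integral of a term of (\ref{eqGlobal}) diverges at $t_k=0$ whenever $\nu\le\theta_y(I_k)$. Every non-empty set is an $I_k$ for some ordering, so $L(\nu)=\infty$ for $0<\nu\le\nu_0$.

Now let $\nu_0<\nu\le\nu_1$, where $\nu_1=\nu_0+1$. From (\ref{eqTheta}), $\theta_y(I_n)=d\delta/n$. The integral over $t_n$, together with the normalising constant, is therefore
\[
\frac{(\nu/2)^{d\delta/2}\,\Gamma((n\nu-d\delta)/2)}{\Gamma(\nu/2)^n\,\tau^{(n\nu-d\delta)/2}}\asymp\frac{\nu^{\,n+d\delta/2}}{\nu-\theta_y(I_n)},
\]
because $\Gamma(x)\asymp1/x$ for positive bounded $x$. For $k<n$, the integral over $t_k\in(0,1]$ then gives $2/[k\{\nu-\theta_y(I_k)\}]$. Orderings correspond to maximal chains of non-empty subsets of $\{1,\ldots,n\}$. Summing over them yields
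\begin{equation} \label{eqChains}
L(\nu)\asymp\nu^{\,n+d\delta/2}\sum_{y\in\Y_0}\ \sum_{I_1\subsetneq\cdots\subsetneq I_n}\ \prod_{k=1}^n\frac{1}{\nu-\theta_y(I_k)} .
\end{equation}
A factor with $\theta_y(I_k)<\nu_0$ is bounded away from zero and infinity on $(\nu_0,\nu_1]$. Every other factor equals $1/(\nu-\nu_0)$. Since any chain extends to a maximal one, the largest number of such factors in a single product is $q$. This proves (\ref{eqMain}) on $(\nu_0,\nu_1]$.

\medskip
\noindent\emph{Step 5: bounded $\nu$, when $N\le h-1$.}
Let $\theta^*$ and $F^*$ be given by (\ref{eqTheta}) and (\ref{eqF}) with $N^*=h-1/2$ in place of $N$. In the notation of Step 2, put $r=|B\cap I_k|$ and $c=|C\cap I_k|$. Then $g_{y^0}(I_k)=h-d-c$ and $k-u(I_k)\ge r+c$, so
\[
k\theta_{y^0}(I_k)\le k\theta^*_{y^0}(I_k)\le r(d+c-\tfrac12)-d(r+c)=-(d-r)c-r/2 .
\]
Both functions are thus negative when $r\ge1$. When $r=0$ they are equal and non-positive. Hence $\nu_0=0$, and $\theta_y$ and $\theta^*_y$ vanish on the same sets.

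The lower bounds in Step 4 did not use $N>h-1$, so only the upper bound is needed. Since $Q\le\lambda_n\,y'y$ and $\Y$ is bounded, $\det Q\lesssim\lambda_n^d$. Applying (\ref{eqGlobal}) to $F^*$ gives
\[
F_{\Y}(\lambda)\lesssim\lambda_n^{d(N^*-N)/2}F^*_{\Y}(\lambda)\asymp t_n^{-d\delta/2}\sum_{y\in\Y_0}\prod_{k<n}t_k^{-k\theta^*_y(I_k)/2}.
\]
Integrating as before bounds $L(\nu)$ by a multiple of the right side of (\ref{eqChains}), with $\theta^*_y(I_k)$ in place of $\theta_y(I_k)$ for $k<n$. The same exponents vanish, so this bound is again of order $\nu^{\,n+d\delta/2-q}$.

\medskip
\noindent\emph{Step 6: large $\nu$.}
Let $\nu\ge\nu_1$, so that $\nu\ge1$. The normalising constant in (\ref{eqDensity}) is bounded away from zero and infinity, as it is continuous and tends to $(2\pi)^{-d/2}$. For $x\ge0$, Bernoulli's inequality gives
\[
(1+x/\nu)^{(\nu+d)/(\nu_1+d)}\ge1+x/(\nu_1+d)\gtrsim1+x/\nu_1,
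\]
while $(1+x/\nu)^{\nu+d}\le e^{(1+d)x}$. Hence $e^{-(1+d)\|\epsilon\|^2/2}\lesssim f_\nu(\epsilon)\lesssim f_{\nu_1}(\epsilon)$. Substituting in (\ref{eqL}) shows that $1\lesssim L(\nu)\lesssim L(\nu_1)<\infty$. As $\phi=1$ on $[\nu_1,\infty)$, this completes the proof of (\ref{eqMain}). Integrating against $P$ gives (\ref{eqCriterion}).
\end{proof}

The theorem of \cite{vs2013} is the contribution of a single set $I$. If $X_{-I}$ is an invertible $p\times p$ matrix, then $u(I)=g_y(I)=0$ and $r_y(I)=d$, so
\begin{equation} \label{eqVS}
\nu_0\ge\theta_y(I)=\frac{d\delta}{n-p}.
\end{equation}
For $d=1$ this is their bound. Avoiding the interval up to this bound is not sufficient, because $q\ge1$ whenever $\nu_0>0$. In particular, the Jeffreys-rule prior restricted to $\nu>dp/(n-p)$ gives an improper posterior for \emph{every} exact sample. Either $\nu_0$ is larger than $dp/(n-p)$, or the integral in (\ref{eqCriterion}) diverges at $\nu_0$. Integrating over $y$ shows that neither rounding nor censoring can repair this.

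The threshold has a simple form when all observations are of one kind. For $j=1,\ldots,d$, let $k_j$ be the smallest size of a set $I$ such that $r_y(I)\ge j$ for some $y\in\Y$. For $d=1$, the number $s=n-k_1$ is the largest number of observations, points or sets, that one regression hyperplane can pass through.

\begin{corollary} \label{corThreshold}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] If all responses are exact, then $\displaystyle\nu_0=\max\Big\{0,\ \max_{1\le j\le d}\frac{jN}{k_j}-d\Big\}$.
\item[(ii)] If all responses are rounded and $\delta>0$, then $\displaystyle\nu_0=\max_{1\le j\le d}\frac{j\delta-(k_j-j)(d-j)}{k_j}$.
\end{itemize}
In both cases, if $\nu_0>0$, then $q$ lies between one and the number of maximising indices $j$. In particular, for $d=1$ and $a>1$ the posterior is proper if and only if
\begin{equation} \label{eqSimple}
P((0,\nu_0])=0\qquad\text{and}\qquad\int_{(\nu_0,\infty)}\frac{\nu}{\nu-\nu_0}\,P(d\nu)<\infty,
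\end{equation}
where $\nu_0=(2a-2+s-p)/(n-s)$ in case (i) and $\nu_0=(2a-2)/(n-s)$ in case (ii).
\end{corollary}

\begin{proof}
If $u(I)>0$, some $i\in I$ has $x_i$ outside the row space of $X_{-I}$. Removing $i$ from $I$ raises the ranks of $X_{-I}$, $Z_{-I}$ and $H_{-I}$ by one each. This lowers $u(I)$ and $|I|$ by one and leaves $r_y(I)$, $g_y(I)$ and $|I|\theta_y(I)$ unchanged, the last being read as zero for the empty set. Hence a positive maximum of $\theta_y(I)$ is attained only where $u(I)=0$. The same argument shows that a set attaining $k_j$ has $u(I)=0$. Such a set also has $r_y(I)=j$, since removing one element lowers $r_y(I)$ by at most one.

Let $u(I)=0$, $r_y(I)=j$ and $|I|=k$. If $j=0$, then $\theta_y(I)=-d$. Otherwise $\theta_y(I)=jN/k-d$ in case (i). In case (ii), $g_y(I)=n-k-p-d+j$, so
\[
\theta_y(I)=\frac{j(\delta+d-j)}{k}-(d-j)=\frac{j\delta-(k-j)(d-j)}{k},
\]
which is positive for $j=d$. In both cases $\theta_y(I)$ is strictly decreasing in $k$, and the formulas for $\nu_0$ follow. If $\nu_0>0$, every set attaining it has size $k_j$ for a maximising $j$. The sets in a chain have distinct sizes, which bounds $q$. Finally, $\phi(\nu)\asymp\nu/(\nu-\nu_0)$ if $\nu_0>0$ and $q=1$.
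\end{proof}

For $\delta=0$, the threshold in (i) is that of \cite{fs1999}. Unlike the threshold, the exponent $q$ is not determined by $k_1,\ldots,k_d$. Take the bivariate location model ($d=2$, $p=1$, $x_i=1$) with $\delta=0$, and the two exact samples
\begin{align*}
&(0,0),\ (0,0),\ (1,0),\ (2,0),\ (0,1),\ (1,2);\\
&(0,0),\ (1,0),\ (2,0),\ (3,0),\ (0,1),\ (0,1).
\end{align*}
Each has four observations on a line and one repeated point. In both, $k_1=2$, $k_2=4$ and $\nu_0=1/2$, and both indices are maximising. The sets attaining $\nu_0$ are $\{5,6\}$ and $\{3,4,5,6\}$ in the first sample, so $q=2$. In the second they are $\{5,6\}$ and $\{1,2,3,4\}$, so $q=1$. The prior density proportional to $(\nu-1/2)e^{-\nu}$ on $(1/2,\infty)$ therefore gives a proper posterior for the second sample only.\footnote{As we recall it, the integrability condition of \cite{fs1999} uses the number of maximising indices as its exponent. The example shows that a condition of that form is sufficient but not always necessary. Nothing here relies on their statement.}

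For samples without exceptional linear relations, the criterion is fully explicit.

\begin{corollary} \label{corGeneric}
Let all responses be exact, and suppose that $\rank X=p$, $n>p+d$ and $N>d-1$. Let $\ell$ be the number of observations with leverage one, that is, whose deletion lowers the rank of $X$. For all $y$ outside a Lebesgue null set that does not depend on $P$, the posterior is proper if and only if
\begin{itemize}
\item[(i)] for $\delta>0$: condition (\ref{eqSimple}) holds with $\nu_0=d\delta/(n-p)$;
\item[(ii)] for $\delta=0$: $\int\min(\nu,1)^{\,n-p-1}\,P(d\nu)<\infty$;
\item[(iii)] for $\delta<0$: $\int\min(\nu,1)^{\,n-\ell+d\delta/2}\,P(d\nu)<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Outside the zero sets of finitely many non-zero polynomials in $y$, we have $\rank Z_{-I}=\min(n-|I|,\rank X_{-I}+d)$ for all $I$. Let $z=n-|I|-\rank X_{-I}$. It lies in $\{0,\ldots,n-p\}$ and does not increase as $I$ grows. Then $r_y(I)=\max(d-z,0)$ and $|I|-u(I)=n-p-z$, so
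\[
|I|\,\theta_y(I)=
\begin{cases}
\delta(d-z)-z(n-p-d), & z\le d,\\
-d(n-p-z), & z\ge d.
\end{cases}
\]
Also $k_j=n-p-d+j$, so $jN/k_j$ is strictly increasing in $j$. Corollary \ref{corThreshold} gives $\nu_0=\max\{0,d\delta/(n-p)\}$, with $q=1$ if $\delta>0$. This proves (i).

If $\delta<0$, then $\theta_y(I)=0$ exactly when $z=n-p$, that is, when $u(I)=|I|$. This says that every coordinate vector indexed by $I$ lies in the column space of $X$, or that all observations in $I$ have leverage one. Hence $q=\ell$, which proves (iii).

If $\delta=0$, then $\theta_y(I)=0$ exactly when $z=n-p$ or $z=0$, and in a chain the sets of the first kind come first. If there are $b$ of them, deleting the largest leaves a design of rank at most $p-b$. The complements of the later sets index independent rows of that design, so there are at most $p-b+1$ of them. Hence $q\le p+1$. Equality is attained by starting from the complement of $p$ independent rows of $X$ and adding those rows one at a time. This proves (ii).
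\end{proof}

For fixed $\nu$ and almost every sample, the bound (\ref{eqVS}) is thus the exact threshold, in place of the sufficient condition $\nu>N+2$ of \cite{hobert2018}. Part (iii) shows a second way for propriety to fail, which no threshold detects. Under the flat prior on $(\beta,\Sigma)$, with $n>p+2d$ and $\ell=0$, the function $L(\nu)$ is of order $\nu^{\,n-d(d+1)/2}$ near zero. An exponential prior on $\nu$ then gives a proper posterior if and only if $n\ge d(d+1)/2$. In a location model with $d=10$ and $n=30$, for example, the posterior is proper for each fixed $\nu$ but improper under every exponential prior.

\section{Concluding remarks} \label{secConclusion}

For exactly recorded responses, Theorem \ref{thmMain} settles posterior propriety under all priors of the form (\ref{eqPrior}). The prior for $\nu$ must avoid an interval determined by the data, and it must not put too much mass near the end of that interval. Anyone who wishes to use the Jeffreys-rule prior should truncate it strictly above $\nu_0$. For $d=1$ this is enough, since its factor in $\nu$ is integrable \citep{fonseca2008}. The bounds (\ref{eqMain}) also show that the right tail of the posterior of $\nu$ is of the same order as that of its prior. Replacing $a$ by $a-m$ decides whether $\det(\Sigma)^m$ has a finite posterior mean.

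For rounded responses the criterion is exact under (A1) and (A2). Assumption (A2) can fail when the sets $S_i$ just touch, as neighbouring cells of a grid do. The proof then still shows that (\ref{eqCriterion}) is necessary when $\nu_0$ and $q$ are computed from $\Y$, and sufficient when they are computed from $\overline{\Y}$. An exact criterion for that case, and for the unbounded sets produced by censoring, is not given here.

\begin{thebibliography}{99}

\bibitem[Fern\'andez and Steel(1999)]{fs1999}
Fern\'andez, C. and M.~F.~J. Steel (1999). Multivariate Student-$t$ regression models: Pitfalls and inference. \emph{Biometrika} 86, 153--167.

\bibitem[Fern\'andez and Steel(2000)]{fs2000}
Fern\'andez, C. and M.~F.~J. Steel (2000). Bayesian regression analysis with scale mixtures of normals. \emph{Econometric Theory} 16, 80--101.

\bibitem[Fonseca et~al.(2008)]{fonseca2008}
Fonseca, T., M.~Ferreira, and H.~Migon (2008). Objective Bayesian analysis for the Student-$t$ regression model. \emph{Biometrika} 95, 325--333.

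\bibitem[Fonseca et~al.(2014)]{fonseca2014}
Fonseca, T., M.~Ferreira, and H.~Migon (2014). Correction to ``Objective Bayesian analysis for the Student-$t$ regression model''. \emph{Biometrika} 101, 252.

\bibitem[Gagnon and Hayashi(2023)]{gagnon2023}
Gagnon, P. and Y.~Hayashi (2023). Theoretical properties of Bayesian Student-$t$ linear regression. arXiv:2204.02299.

\bibitem[He et~al.(2021)]{he2021}
He, D., D.~Sun, and L.~He (2021). Objective Bayesian analysis for the Student-$t$ linear regression. \emph{Bayesian Analysis} 16, 129--145.

\bibitem[Hepp(1966)]{hepp1966}
Hepp, K. (1966). Proof of the Bogoliubov--Parasiuk theorem on renormalization. \emph{Communications in Mathematical Physics} 2, 301--326.

\bibitem[Hobert et~al.(2018)]{hobert2018}
Hobert, J.~P., Y.~J. Jung, K.~Khare, and Q.~Qin (2018). Convergence analysis of MCMC algorithms for Bayesian multivariate linear regression with non-Gaussian errors. \emph{Scandinavian Journal of Statistics} 45, 513--533. arXiv:1506.03113.

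\bibitem[Lange et~al.(1989)]{lange1989}
Lange, K., R.~Little, and J.~Taylor (1989). Robust statistical modeling using the $t$ distribution. \emph{Journal of the American Statistical Association} 84, 881--896.

\bibitem[Panzer(2019)]{panzer2019}
Panzer, E. (2019). Hepp's bound for Feynman graphs and matroids. arXiv:1908.09820.

\bibitem[Vallejos and Steel(2013)]{vs2013}
Vallejos, C.~A. and M.~F.~J. Steel (2013). On posterior propriety for the Student-$t$ linear regression model under Jeffreys priors. arXiv:1311.1454.

\bibitem[Wang and Yang(2016)]{wang2016}
Wang, M. and M.~Yang (2016). Posterior property of Student-$t$ linear regression model using objective priors. \emph{Statistics \& Probability Letters} 113, 23--29.

\end{thebibliography}

\end{document}
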